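# Optimal Oracle Bounds for Concave Laminar Covering at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a laminar family on an $n$-element set. We consider minimizing a cost $F(x)$ over nonnegative vectors with $x(X)\ge d(X)$ for all $X\in\mathcal F$, where $F$ is given by a value oracle and is a sum of monotone concave functions on the blocks of the partition induced by $\mathcal F$. Sakashita, Makino and Fujishige proved that deterministic exact minimization takes $\Theta(n^2)$ oracle calls. We determine, up to absolute constants, the number of calls needed for a $(1+\varepsilon)$-approximation, for every $0\le\varepsilon\le1$. For unrestricted demands it is $\Theta(\frac n\varepsilon\log(1+\varepsilon n))$, read as $\Theta(n^2)$ at $\varepsilon=0$. We also find the tight bound for integer demands at most $2^\ell$, for every $\ell\ge3\log_2 n$; it is $\mathrm O(n\log n/\sqrt\varepsilon)$ when $\ell=\mathrm O(\log n)$. Our algorithms are deterministic, and their arithmetic cost exceeds these bounds by at most a factor $\mathrm O(\log n)$. Our lower bounds hold for randomized algorithms, even for separable $F$. Finally, for linear costs with fixed setup costs, we reduce the time for exact minimization from $\mathrm O(n\log^2n)$ to $\mathrm O(n\log n)$, which is optimal for algebraic computation trees.

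## 1 Introduction

Let $V$ be a set of $n\ge2$ elements, and let $\mathcal F\subseteq2^V$ be *laminar*, i.e., any two of its members are disjoint or nested. For a demand function $d:\mathcal F\to\mathbb R_+$ we study the problem

$$
\begin{array}{lll}
\text{Minimize}&F(x)&\\
\text{subject to}&x(X)\ge d(X)&(X\in\mathcal F),\\
&x(v)\ge0&(v\in V),
\end{array}\tag{1}
$$

where $x(X)=\sum_{v\in X}x(v)$. Sakashita, Makino and Fujishige [11] introduced this problem and showed that it contains source location and edge-connectivity augmentation problems in undirected networks. They distinguished three classes of costs:

$$
\begin{aligned}
F_1(x)&=\sum_{X\in\mathcal F}f_{\Delta X}(x[\Delta X])&&\text{(laminar sum)},\\
F_2(x)&=\sum_{v\in V}f_v(x(v))&&\text{(separable)},\\
F_3(x)&=\sum_{v:\,x(v)>0}(a_vx(v)+b_v)&&\text{(fixed-cost linear)}.
\end{aligned}
$$

Here $\Delta X$ consists of the elements of $X$ that lie in no smaller member of $\mathcal F$, and $x[\Delta X]$ is the restriction of $x$ to it. The summands are nonnegative, nondecreasing and concave, and $a_v,b_v\ge0$. Each class contains the next.

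The main theorem of [11] solves (1) for $F_1$ in $\mathrm O(n^2q)$ time, where $q$ is the time for one evaluation of $F$. It also shows that deterministic exact algorithms need $\Omega(n^2)$ evaluations. That lower bound uses arbitrarily small perturbations chosen after the queries are known, so it leaves open what approximation or randomization can achieve.

We answer both questions. Let $0\le\varepsilon\le1$. Assume either that the demands are integers at most $2^\ell$, where $\ell\ge3\log n$ is an integer, or that they are unrestricted, in which case we put $\ell=\infty$. With logarithms to base 2 and $1/0=\infty$, define

$$
r=\min\Bigl\{n,\ \frac1\varepsilon,\ \sqrt{\frac\ell\varepsilon}\Bigr\},\qquad
L=\log\frac{2n}r,\qquad
\kappa=\min\Bigl\{n,\ \frac L\varepsilon,\ \sqrt{\frac{\ell L}\varepsilon}\Bigr\}.\tag{2}
$$

Our main result (Theorem 11) is that, for $F_1$ and $F_2$, **a $(1+\varepsilon)$-approximation takes $\Theta(n\kappa)$ oracle calls, with or without randomization**. The running time of our algorithm is $\mathrm O(n\kappa(q+\log n))$, which is optimal when $q=\Omega(\log n)$. The oracle bound of [11] is the deterministic case $\varepsilon=0$, $\ell=\infty$.

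For every fixed $\varepsilon\in(0,1]$, the number of calls is thus $\Theta(n\log n)$, however large the demands and costs are. For $\varepsilon=1/n$ it is $\Theta(n^2)$ with unrestricted demands, but only $\Theta(n^{3/2}\log n)$ when $\ell=\Theta(\log n)$. We also improve the exact algorithm of [11] for $F_3$. Table 1 compares the bounds.

**Table 1: Earlier and new bounds**

| Task | Measure | [11] | This paper |
|---|---|---|---|
| $F_1,F_2$, exact | calls | $\Theta(n^2)$, deterministic | $\Theta(n^2)$, also randomized |
| $F_1,F_2$, ratio $1+\varepsilon\le2$, unrestricted demands | calls | $\mathrm O(n^2)$ | $\Theta(\frac n\varepsilon\log(1+\varepsilon n))$, also randomized |
| $F_1,F_2$, ratio $1+\varepsilon\le2$, integer demands $\le2^\ell$, $\ell\ge3\log n$ | calls | $\mathrm O(n^2)$ | $\Theta(n\kappa)$, also randomized |
| $F_3$ given explicitly, exact | arithmetic operations | $\mathrm O(n\log^2n)$ | $\Theta(n\log n)$ |

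The closest earlier approximation result known to us is that of Magnanti and Stratila [6]. They approximate a monotone concave function on $[1,2^\ell]$ by $\mathrm O(\ell/\varepsilon)$ linear pieces. Combined with [11], this gives a scheme for (1) with $\mathrm O(n\ell/\varepsilon)$ pieces in total. Our bound replaces $\ell/\varepsilon$ by at most $\mathrm O(\min\{\log n/\varepsilon,\sqrt{\ell\log n/\varepsilon}\})$.

When $\mathcal F$ is a chain, (1) is a lot-sizing problem. There, exact algorithms take $\mathrm O(n^2)$ time for concave costs [1] and $\mathrm O(n\log n)$ time for fixed-cost linear costs [1, 13]. Ferragina, Nitto and Venturini [4] find a $(1+\varepsilon)$-optimal partition of a sequence with $\mathrm O(n\log_{1+\varepsilon}n)$ cost evaluations. Their segment costs have a polynomially bounded range and are monotone in both endpoints. Neither property holds here, and we must partition a forest.

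Several of our tools are known. We use dual ascent as in lot-sizing (see [13]), lazy evaluation [7], searching in sorted columns [5], and interval bisection for convex functions [10]. We also use the Li Chao tree [3], whose melding operation is folklore. Hiding a signal in noise is a standard approach to lower bounds for adaptive linear queries; see [9]. Concavity forces our noise to be bounded, and Section 4.1 proves the statement we need for that setting.

Section 2 fixes notation. Section 3 gives the algorithms for laminar sums, and Section 4 proves the matching lower bound. Section 5 treats fixed-cost linear functions.

## 2 Definitions and Preliminaries

Arithmetic operations and comparisons on reals take unit time. The family $\mathcal F$ consists of nonempty sets and is given by its inclusion forest together with the sets $\Delta X$. Put $\mu=|\mathcal F|\le2n-1$. Let $\mathcal S(X)$ be the family of children of $X$, and let
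$$\Delta d(X)=d(X)-\sum_{Y\in\mathcal S(X)}d(Y).$$

As in [11], we assume $\Delta d>0$. Indeed, a pass from the leaves to the roots can delete each set whose constraint follows from those of its current children. This only merges blocks, so $F$ remains a laminar sum. Elements lying in no member are set to zero and ignored. We also assume $F(\mathbf0)=0$, since an approximation ratio for $F-F(\mathbf 0)$ is valid for $F$. The optimal value is denoted by $\mathrm{OPT}$.

Let $e_v$ be the unit vector of $v$, and put $f_v(t)=F(te_v)$. For a *pair* $(v,X)$, meaning $v\in X\in\mathcal F$, define

$$
P(v,X)=\{Z\in\mathcal F\mid v\in Z\subseteq X\},\qquad
D(v,X)=\sum_{Z\in P(v,X)}\Delta d(Z),\qquad
c(v,X)=f_v(D(v,X)).
$$

The family $P(v,X)$ is a path in the forest, and $c(v,X)$ is nondecreasing in $X$. After prefix sums have been computed, one value $c(v,X)$ costs one oracle call and constant time.

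A *path-partition* is a set $\mathcal P$ of pairs whose paths partition $\mathcal F$. Put
$$x_{\mathcal P}=\sum_{(v,X)\in\mathcal P}D(v,X)e_v,\qquad c(\mathcal P)=\sum_{(v,X)\in\mathcal P}c(v,X).$$
The vector $x_{\mathcal P}$ is feasible, since it assigns each $\Delta d(Z)$ to an element of $Z$. Its positive coordinates lie in distinct blocks, so $F(x_{\mathcal P})=c(\mathcal P)$.

**Theorem 1** ([11, Theorems 5 and 6]). *If $F$ is a laminar sum, then $x_{\mathcal P}$ is optimal for (1) for some path-partition $\mathcal P$. Such a solution can be found with $\mathrm O(n^2)$ oracle calls in $\mathrm O(n^2q)$ time.*

**Corollary 2.** *Every feasible vector is coordinatewise at least some convex combination of the vectors $x_{\mathcal P}$.*

**Proof.** Otherwise a linear function with nonnegative coefficients strictly separates the vector from the polyhedron $\mathrm{conv}\{x_{\mathcal P}\}+\mathbb R_+^V$. This contradicts Theorem 1 for that function. □

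## 3 The Laminar Cost Case

In this section we give two approximation algorithms. The first uses only the monotonicity of $c(v,\cdot)$. The second uses concavity to save calls when the demands are bounded.

### 3.1 Bounds on the Optimal Value

Suppose that an element $w(X)\in X$ is specified for every $X\in\mathcal F$. Repeatedly take a maximal set $X$ that is not yet covered, and select the pair $(w(X),X)$. The covered sets are always closed under taking parents, so the selected paths are disjoint. In $\mathrm O(n)$ time we obtain a path-partition $\mathcal P_w$.

**Lemma 3.** *Let $c'$ be a nonnegative function on pairs, let $\rho\ge1$, and let $y:\mathcal F\to\mathbb R$ satisfy*
$$
c'(w(X),X)\le y(P(w(X),X)),\qquad y(P(v,X))\le\rho\,c'(v,X)
$$
*for all pairs $(v,X)$. Then $c'(\mathcal P_w)\le y(\mathcal F)\le\rho\min_{\mathcal P}c'(\mathcal P)$.*

**Proof.** Sum the first inequality over $\mathcal P_w$ and the second over $\mathcal P$. □

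A rough estimate of $\mathrm{OPT}$ is given by $B=\max_{X\in\mathcal F}\min_{v\in X}c(v,X)$.

**Lemma 4.** *We have $B\le\mathrm{OPT}\le\mu B$. The value $B$ and a path-partition of cost at most $\mu B$ can be found with $\mathrm O(n\log n)$ calls and other operations.*

**Proof.** Each $X$ lies on a path $P(v,Y)$ of an optimal path-partition, and $c(v,X)\le c(v,Y)\le\mathrm{OPT}$. Hence $B\le\mathrm{OPT}$. If $c(w(X),X)\le B$ for all $X$, then $c(\mathcal P_w)\le\mu B$.

To test whether $B\le t$, visit the sets from the leaves to the roots. At $X$, concatenate $\Delta X$ and the lists of the children. Delete the first element $v$ of this list as long as $c(v,X)>t$. By monotonicity, a deleted element also costs more than $t$ at every larger set. Thus $B>t$ exactly when some list becomes empty. Otherwise the first elements give $w$ with $c(w(X),X)\le t$ for all $X$. The test takes $\mathrm O(n)$ calls and operations.

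The value $B$ occurs in the sorted sequences $c(v,\cdot)$, which have at most $n^2$ entries in total. Keep an interval of active entries in each sequence. In one round, evaluate the middle active entries, whose sets can be located by one depth-first search. Compute their median $t$, weighted by the lengths of the intervals, and test $B\le t$.

- If $B\le t$, record $t$. In each sequence with middle entry at least $t$, discard that entry and all later ones.
- If $B>t$, then in each sequence with middle entry at most $t$, discard that entry and all earlier ones.

A round takes $\mathrm O(n)$ calls and operations and discards at least a quarter of the active entries. An entry equal to $B$ can be discarded only when $t=B$ is recorded. Hence, after $\mathrm O(\log n)$ rounds, $B$ is the least recorded value. □

### 3.2 An Algorithm for Unrestricted Demands

For $\beta>0$ put $c'(v,X)=c(v,X)+\beta|P(v,X)|$. This raises the cost of every path-partition by exactly $\beta\mu$, so the new minimum is $\mathrm{OPT}'=\mathrm{OPT}+\beta\mu$. The algorithm stores an old value $g(v)$ of $c'(v,\cdot)$ and consults the oracle only when this value prevents $y$ from growing.

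**Algorithm LAZY**$(\beta,\delta)$

**Input:** An instance of (1) with a laminar sum $F$, and reals $\beta>0$, $0<\delta\le1$.

**Output:** A path-partition.

**Step 0.** Set $g(v):=0$ for all $v$.

**Step 1.** For each $X\in\mathcal F$, from the leaves to the roots, do the following.

- **(1-I)** Select $v\in X$ minimizing $\mathrm{key}(v)=(1+\delta)g(v)-y(P(v,X)\setminus\{X\})$, and evaluate $c'(v,X)$.
- **(1-II)** If $c'(v,X)>(1+\delta)g(v)$, update $g(v):=c'(v,X)$ and return to (1-I).
- **(1-III)** Set $y(X):=\mathrm{key}(v)$ and $w(X):=v$.

**Step 2.** Output $\mathcal P_w$. □

**Lemma 5.** *Algorithm LAZY outputs a path-partition of cost at most $(1+\delta)\mathrm{OPT}+\delta\beta\mu$. It makes $\mathrm O(M)$ calls and $\mathrm O(M\log n)$ other operations, where*
$$
M=n+\frac n\delta\log\Bigl(1+\frac{\delta\,\mathrm{OPT}'}\beta\Bigr).
$$

**Proof.** An element is updated at most once at each set, so the algorithm terminates. While $X$ is processed, monotonicity gives $g(v)\le c'(v,X)$ for all $v\in X$. After (1-III) we therefore have

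$$
y(P(v,X))\le(1+\delta)g(v)\le(1+\delta)c'(v,X)\qquad(v\in X).\tag{3}
$$

For $v=w(X)$ we also have $y(P(v,X))=(1+\delta)g(v)\ge c'(v,X)$. Lemma 3 gives
$$c(\mathcal P_w)+\beta\mu\le y(\mathcal F)\le(1+\delta)\mathrm{OPT}',$$
which is the bound on the cost.

By (3), the keys are nonnegative when the processing of a set begins. They do not decrease until it ends. Hence $y\ge0$, and every key selected at $X$ is at most the final value $y(X)$. So whenever $v$ is selected,
$$(1+\delta)g(v)\le y(P(v,X))\le y(\mathcal F)\le(1+\delta)\mathrm{OPT}'.\tag{4}$$

Consider an update of $v$ at $X$. The old value $g(v)$ is either $0$ or $c'(v,Z)$ with $Z\subsetneq X$, so $g(v)$ rises by at least $\beta$. It also rises by at least $\delta g(v)$. Thus $\beta+\delta g(v)$ is multiplied by at least $1+\delta/2$. This quantity starts at $\beta$, and by (4) it is at most $\beta+\delta\,\mathrm{OPT}'$ before the last update. The total number of updates is therefore $\mathrm O(M)$. There are only $\mu$ other calls.

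Store the keys in meldable heaps that allow a constant to be added to all keys, such as leftist heaps [12]. At $X$, meld the heaps of the children and insert the elements of $\Delta X$ with key $0$. After (1-III), subtract $y(X)$ from all keys. Each heap operation takes $\mathrm O(\log n)$ time. □

If $B=0$, Lemma 4 already gives an optimal solution. Otherwise run LAZY$(B/\mu,1)$. Here $\mathrm{OPT}'/\beta\le\mu^2+\mu$, so $\mathrm O(n\log n)$ calls yield a path-partition whose cost $\tau$ satisfies

$$
0<\mathrm{OPT}\le\tau\le3\,\mathrm{OPT}.\tag{5}
$$

Then run LAZY$(\tau/(3\mu),\varepsilon/2)$. Now $\beta\mu\le\mathrm{OPT}$, so the output costs at most $(1+\varepsilon)\mathrm{OPT}$. Moreover, $\mathrm{OPT}'/\beta\le4\mu$. Since $\varepsilon^{-1}\log(1+\varepsilon n)\ge\log(1+n)$ for $0<\varepsilon\le1$, we obtain the following.

**Theorem 6.** *For a laminar sum $F$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of (1) can be found deterministically with $\mathrm O(\frac n\varepsilon\log(1+\varepsilon n))$ calls, in $\mathrm O(\frac n\varepsilon\log(1+\varepsilon n)\,(q+\log n))$ time.* □

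### 3.3 An Algorithm for Bounded Demands

We next replace each $f_v$ by a piecewise linear function. Allowing an additive error as well as a relative one reduces the number of pieces.

**Lemma 7.** *Let $f:\mathbb R_+\to[0,W]$ be nondecreasing and concave, let $\ell$ be a positive integer, and let $\sigma,\delta>0$. With*
$$\mathrm O\Bigl(\ell+\sqrt{(\ell/\delta)\ln(1+W/\sigma)}\Bigr)$$
*evaluations and operations we can find a piecewise linear interpolant $g$ of $f$ on $[1,2^\ell]$ with $0\le f-g\le\delta(f+\sigma)$.*

**Proof.** For an interval $J=[s,t]$ with $s\ge1$, let
$$\mathrm{gap}(J)=f\Bigl(\frac{s+t}2\Bigr)-\frac{f(s)+f(t)}2.$$
The difference between $f$ and its chord on $J$ is nonnegative and concave, so it is at most $2\,\mathrm{gap}(J)$. If $f'$ denotes the right derivative, then
$$\mathrm{gap}(J)\le\tfrac14(t-s)(f'(s)-f'(t)).\tag{6}$$

For $j=0,\dots,\ell-1$, start from $[2^j,2^{j+1}]$ and recursively bisect every interval $J$ with $2\,\mathrm{gap}(J)>\delta(f(2^j)+\sigma)$. The chords of the final intervals have the required accuracy.

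We have $f'(2^j)\le(f(2^j)-f(2^{j-1}))/2^{j-1}$. By (6), the gaps of the intervals at depth $i$ therefore sum to at most $2^{-i-1}(f(2^j)-f(2^{j-1}))$. Hence at most $\min\{2^i,2^{-i}u_j/\delta\}$ of them are bisected, where
$$
u_j=\frac{f(2^j)-f(2^{j-1})}{f(2^j)+\sigma}\le\ln\frac{f(2^j)+\sigma}{f(2^{j-1})+\sigma}.
$$
Summing over $i$ gives $\mathrm O(\sqrt{u_j/\delta})$ bisections. Since $\sum_ju_j\le\ln(1+W/\sigma)$, the Cauchy–Schwarz inequality completes the proof. □

Now let $\varepsilon>0$, and let the demands be integers at most $2^\ell$. Then $1\le D(v,X)\le2^\ell$ for all pairs. Compute $\tau$ as in (5), and put
$$s=\lceil r\rceil,\qquad W=3\tau,\qquad\sigma=\frac{s\tau}{3\mu},\qquad\delta=\frac\varepsilon3.$$
For each $v$, apply Lemma 7 to $\min\{f_v,W\}$. Add the points $D(v,X)$ with $|P(v,X)|\le s$ as further interpolation points, which can only reduce the error. Let $g_v$ be the resulting concave function. Since $W/\sigma\le18n/r$, the number of calls and pieces for each $v$ is

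$$
\mathrm O\bigl(r+\ell+\sqrt{\ell L/\varepsilon}\bigr).\tag{7}
$$

Write $\bar c=\min\{c,W\}$ and $\hat c(v,X)=g_v(D(v,X))$. These agree on paths with at most $s$ sets. On longer paths we have $\sigma\le|P(v,X)|\,\mathrm{OPT}/\mu$. Thus, for all pairs,
$$
(1-\delta)\bar c(v,X)-\delta|P(v,X)|\frac{\mathrm{OPT}}\mu\ \le\ \hat c(v,X)\ \le\ c(v,X).
$$

Each $g_v$ is the minimum of its affine pieces. Lemma 12 below, whose proof relies only on Lemma 3, finds a path-partition $\mathcal P$ minimizing $\hat c$ in $\mathrm O(\log n)$ time per piece. We have $\hat c(\mathcal P)\le\mathrm{OPT}$, and hence
$$
\bar c(\mathcal P)\le\frac{1+\delta}{1-\delta}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}<W.
$$
So no pair of $\mathcal P$ is affected by the truncation at $W$, and $c(\mathcal P)\le(1+\varepsilon)\mathrm{OPT}$.

**Theorem 8.** *For a laminar sum $F$, and for $\varepsilon,\ell,\kappa$ as in (2), a $(1+\varepsilon)$-approximate solution can be found deterministically with $\mathrm O(n\kappa)$ calls in $\mathrm O(n\kappa(q+\log n))$ time.*

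**Proof.** Note that $1\le r\le n$, so $L\ge1$ and $r\le\kappa$. If $\kappa=n$, use Theorem 1.

If $\kappa=L/\varepsilon$, then $1/\varepsilon\le n$ and $\ell\ge L/\varepsilon\ge1/\varepsilon$. Hence $r=1/\varepsilon$ and $L\ge\log(1+\varepsilon n)$, and Theorem 6 applies.

In the remaining case $\kappa=\sqrt{\ell L/\varepsilon}\le L/\varepsilon$. This implies $\ell\le\kappa$, so (7) is $\mathrm O(\kappa)$. The computation of $\tau$ is also within the bound, because $\log n\le\ell$. □

## 4 The Lower Bound for Randomized Algorithms

In this section we show that $\Omega(n\kappa)$ calls are necessary. One call to $F$ combines information about many functions $f_v$, so counting unread values does not suffice. We treat each call as a general linear query to a hidden vector.

As usual, for fixed random choices, the queries and the output of an algorithm are assumed to be Borel functions of the earlier answers. No other restriction is placed on its computation.

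### 4.1 Linear Queries under Bounded Noise

Let $\eta=1/20$. Let $\xi\in\mathbb R^N$ have independent coordinates with density proportional to $(\eta^2-t^2)^2$ on $(-\eta,\eta)$.

**Lemma 9.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Suppose that a deterministic procedure makes at most $\gamma N$ adaptive linear queries to an input $\varphi\in\mathbb R^N$ and outputs $\lambda(\varphi)\in[0,1]^N$. Then*
$$
\sum_{i=1}^N\mathbb E\,\lambda_i(\xi+e_i)\le\sum_{i=1}^N\mathbb E\,\lambda_i(\xi)+\frac N{2000}.
$$

**Proof.** By orthogonalizing and padding, assume that there are exactly $k=\lfloor\gamma N\rfloor$ queries, with orthonormal vectors $a_1,\dots,a_k$. Complete them to an orthonormal basis by vectors $a_{k+1},\dots,a_N$ that are Borel functions of the $k$ answers. Let $\Pi(\varphi)$ be the orthogonal projection onto the span of $a_1,\dots,a_k$.

The map $\varphi\mapsto(\langle a_j,\varphi\rangle)_{j=1}^N$ is a bijection preserving Lebesgue measure. This follows by induction and Fubini's theorem: $a_1$ is fixed, and on each hyperplane orthogonal to $a_1$ the remaining coordinates form a map of the same kind.

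For fixed $u$, define $S_u(\varphi)=\varphi+u-\Pi(\varphi)u$. In the coordinates just described, $S_u$ fixes the first $k$ entries and translates the others by a vector depending only on the first $k$. Hence $S_u$ preserves both $\lambda$ and Lebesgue measure. In particular, the maps $\varphi\mapsto\varphi\pm\Pi(\varphi)e_i$ preserve Lebesgue measure.

Let $\psi$ be the density of $\xi$. Fix $i$, and put
$$
z=\Pi(\xi)e_i,\qquad A_\pm=\sqrt{\psi(\xi\pm z)/\psi(\xi)}.
$$
Then $\mathbb EA_\pm^2\le1$. Substituting $S_{e_i}(\varphi)$ for $\varphi$ gives
$$
\begin{aligned}
\mathbb E[1-\lambda_i(\xi+e_i)]
&=\int(1-\lambda_i(\varphi))\,\psi(\varphi-e_i)\,d\varphi\\
&=\int(1-\lambda_i(\varphi))\,\psi(\varphi-\Pi(\varphi)e_i)\,d\varphi
\ \ge\ \mathbb E[(1-\lambda_i(\xi))A_-^2].
\end{aligned}
$$
It follows that
$$
\mathbb E\lambda_i(\xi+e_i)-\mathbb E\lambda_i(\xi)\le\mathbb E\max\{1-A_-^2,0\}.\tag{8}
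$$

Put $h_j=\eta-|\xi_j|$ and $R_i=2\sum_jz_j^2/h_j^2$. If $R_i<1$, then $|z_j|<h_j$ for all $j$, and the form of the density gives
$$
A_+A_-=\prod_j\Bigl(1-\frac{z_j^2}{(\eta-\xi_j)^2}\Bigr)\Bigl(1-\frac{z_j^2}{(\eta+\xi_j)^2}\Bigr)\ge1-R_i.
$$
For $R_i\ge1$ the inequality $A_+A_-\ge1-R_i$ is trivial. Hence $\mathbb E(A_+-A_-)^2\le2\,\mathbb ER_i$. When $A_-<1$, we also have
$$1-A_-^2\le R_i+A_-(A_+-A_-)\le R_i+|A_+-A_-|.$$
So the right-hand side of (8) is at most $\mathbb ER_i+\sqrt{2\,\mathbb ER_i}$. Its average over $i$ is at most $\bar R+\sqrt{2\bar R}$, where $\bar R=\frac1N\sum_i\mathbb ER_i$.

An orthogonal projection of rank $k$ satisfies $\sum_i\Pi_{ji}^2=\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=k$. Thus, for every $t>0$,
$$
\bar R=\frac2N\,\mathbb E\sum_j\frac{\Pi_{jj}(\xi)}{h_j^2}
\le\frac{2\gamma}{t^2}+2\,\mathbb E\bigl[h_1^{-2}\mathbf 1_{h_1<t}\bigr].
$$
The density of $h_1$ at $h$ is $\mathrm O(h^2)$, so the last expectation is $\mathrm O(t)$. Choosing first $t$ and then $\gamma$ small enough gives $\bar R+\sqrt{2\bar R}\le1/2000$. □

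### 4.2 A Family of Hard Instances

Let $m,H$ be positive integers and let $0<\alpha\le3/4$. Assume that

$$
4000\,m\,20^{H-1}\le n,\qquad\alpha mH\le\ell/60,\qquad\varepsilon(m-0.85\alpha)<0.75\alpha.\tag{9}
$$

*The laminar family.* Take a complete 20-ary tree with levels $0,\dots,H-1$, the leaves having level $0$. Replace each node by a path of $m$ nodes, called a *segment*, and make its top a child of the bottom of the parent segment. This is the inclusion tree of $\mathcal F$.

Each $\Delta Z$ contains an *auxiliary* element. The bottom set of each segment of level $0$ also contains
$$p=\lfloor n/(2\cdot20^{H-1})\rfloor\ge2000$$
*main* elements. There are between $n/4$ and $n/2$ main elements, and at most $n/2$ sets. Add further auxiliary elements at the root until $|V|=n$.

Give each segment of level $j$, and each set $Z$ in it, the weight $y(Z)=20^j$. The total weight of the segments is $T=H\,20^{H-1}$, and $y(\mathcal F)=mT$. Every path from a leaf to the root has $K=mH$ sets. Let $y_k$ be the weight of a set in position $k$ on such a path.

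*The demands.* Put $z_1=1$ and $z_{k+1}=\lceil(1+13\alpha)z_k\rceil$. For $Z$ in position $k$, let $\Delta d(Z)=y_kz_k$. The demands are integers. Since $z_k\le K\exp(13\alpha K)$ and $H^2\le20^{H-1}$, they are at most
$$
mTK\exp(13\alpha K)\le n^2\,2^{\ell/3}\le2^\ell.
$$

*The costs.* Let $I$ be the set of pairs $(v,X)$ with $v$ main. For $i=(v,X)\in I$ put $\omega_i=y(X)$. Then
$$N=|I|=mpT\ge nmH/4.$$
For $\varphi\in\mathbb R^I$ we define a separable function $F_\varphi$. An auxiliary element of $\Delta Z$, with $Z$ in position $k$, has cost $f_v(t)=t/z_k$. For a main element $v$, let $f_v$ interpolate linearly between $f_v(0)=0$ and the values
$$
f_v(D(v,X))=y(P(v,X))-\alpha\,y(X)\,\varphi_{(v,X)}\qquad(v\in X\in\mathcal F),
$$
and let it be constant beyond $D(v,V)$. For fixed $x$, the value $F_\varphi(x)$ is an affine function of $\varphi$. An oracle call is therefore one linear query to $\varphi$.

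Suppose that $\varphi\in[-\eta,1+\eta]^I$. Since $y_k$ is nondecreasing, the $k$th slope of a main function lies between $(1-1.1\alpha)/z_k$ and $(1+1.1\alpha)/z_k$. For $\alpha\le3/4$ we have
$$1-1.1\alpha>0,\qquad\frac{1+1.1\alpha}{1-1.1\alpha}\le1+13\alpha.$$
So the slopes are positive and nonincreasing, and $F_\varphi$ is monotone and concave.

For auxiliary $v$ we have $c(v,X)\ge y(P(v,X))$, with equality if the path has one set. Hence every path-partition satisfies

$$
c(\mathcal P)\ge mT-\alpha\sum_{i\in\mathcal P\cap I}\omega_i\varphi_i,\qquad
\sum_{i\in\mathcal P\cap I}\omega_i\le T.\tag{10}
$$

The first inequality is an equality if all auxiliary paths have one set. The second holds because a main path ending in a segment contains its bottom set, so at most one main path of $\mathcal P$ ends there.

**Lemma 10.** *Under (9), a randomized algorithm that finds a $(1+\varepsilon)$-approximate solution with probability at least $1/3$ on each of these instances makes more than $\gamma nmH/4$ calls in the worst case.*

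**Proof.** Suppose that the algorithm makes at most $\gamma N$ calls, and fix its random choices. Let $\varphi=\theta+\xi$, where $\xi$ is as in Lemma 9. The variables $\theta_i\in\{0,1\}$ are independent of each other and of $\xi$, with
$$\Pr[\theta_i=1]=\frac6{mp\,\omega_i}\le\frac12.$$
Call $i$ *marked* if $\theta_i=1$. We show that an optimal solution gains much from the marked pairs, while the algorithm gains little.

*The optimal value.* Exactly $mp\,20^j$ pairs of $I$ end in a given segment of level $j$. The probability that none is marked is at most $e^{-6}$. By Markov's inequality, with probability at least $1-20e^{-6}>0.95$, the segments in which a marked pair ends have total weight at least $\frac{19}{20}T$.

Assume this event, and visit the segments in order of decreasing level. If a segment meets no selected path and some marked pair ends in it, select one such pair. The selected paths are disjoint, since an earlier path that reaches below the segment must pass through it. At the end, every segment in which a marked pair ends meets a selected path.

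The path of a selected pair $i$ meets segments of total weight at most $\frac{20}{19}\omega_i$. Hence the selected pairs have total weight at least $(\frac{19}{20})^2T$. Each has $\varphi_i\ge\frac{19}{20}$. Cover every remaining set by its own auxiliary element. The equality case of (10) gives

$$
\mathrm{OPT}\le mT-\alpha(\tfrac{19}{20})^3T\le(m-0.85\alpha)T.\tag{11}
$$

*The output.* For an arbitrary $\varphi\in\mathbb R^I$, run the algorithm on $F_\varphi$, and abort it if it attempts more than $\gamma N$ calls. If it returns a feasible $x$, choose a convex combination as in Corollary 2. To make this choice measurable, take the coefficient vector of least Euclidean norm. Let $\lambda_i(\varphi)$ be the total coefficient of the path-partitions containing $i$. In all other cases put $\lambda(\varphi)=\mathbf0$.

The vector $\lambda(\varphi)$ depends only on the answers, and $\sum_i\lambda_i\le\sum_i\omega_i\lambda_i\le T$ by (10). For our random input, put $G=\sum_i\omega_i\theta_i\lambda_i(\theta+\xi)$. Monotonicity, concavity and (10) show that a feasible output satisfies

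$$
F_\varphi(x)\ge mT-\alpha\sum_i\omega_i\varphi_i\lambda_i(\varphi)\ge mT-\alpha(G+T/20).\tag{12}
$$

Using $\Pr[\theta_i=0]\ge1/2$, and then applying Lemma 9 to $\lambda(\theta+\cdot)$ for each fixed $\theta$, we obtain
$$
\begin{aligned}
\mathbb EG&=\frac6{mp}\sum_i\mathbb E[\lambda_i(\theta+\xi+e_i)\mid\theta_i=0]\\
&\le\frac{12}{mp}\sum_i\mathbb E\,\lambda_i(\theta+\xi+e_i)
\ \le\ \frac{12}{mp}\Bigl(T+\frac N{2000}\Bigr)\ \le\ 0.012\,T.
\end{aligned}
$$
Hence $\Pr[G>T/20]\le0.24$.

With probability at least $0.71$, both (11) and $G\le T/20$ hold. The output is then infeasible or, by (12) and (9), has cost at least
$$(m-0.1\alpha)T>(1+\varepsilon)(m-0.85\alpha)T\ge(1+\varepsilon)\mathrm{OPT}.$$
So the success probability on the random input is at most $0.29$ for every fixing of the random choices. This is a contradiction. □

### 4.3 The Tight Bound

It remains to choose the parameters. Assume that $n$ exceeds a sufficiently large absolute constant, and put
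$$r'=\min\bigl\{n,\ 1/\varepsilon,\ \sqrt{\ell/(\varepsilon L)}\bigr\}.$$
Then $r'\le r$ and $\kappa\le r'L$.

If $r'<8000$, then $\kappa=\mathrm O(\log n)$. Take $m=1$, $\alpha=3/4$ and $H=\lfloor(\log n)/15\rfloor$. Condition (9) holds because $n$ is large, $\ell\ge3\log n$ and $\varepsilon\le1$. Moreover, $mH=\Omega(\kappa)$.

If $r'\ge8000$, take
$$
m=\lfloor r'/8000\rfloor,\qquad H=\lceil L/5\rceil,\qquad\alpha=\min\Bigl\{\frac34,\ \frac\ell{60mH}\Bigr\}.
$$
The first condition of (9) follows from $20^{H-1}\le2^L=2n/r$, and the second from the choice of $\alpha$. Since $H\le L$, we have $\varepsilon m\le1/8000$ and $\varepsilon m^2H\le\ell/8000^2$. Hence $\varepsilon m<0.75\alpha$, which gives the third condition. Again $mH=\Omega(r'L)=\Omega(\kappa)$.

Lemma 10 and Theorem 8 now give our main theorem.

**Theorem 11.** *Let $0\le\varepsilon\le1$. Let the demands be unrestricted ($\ell=\infty$), or integers at most $2^\ell$ with $\ell\ge3\log n$. If $F$ is a laminar sum given by an oracle, then the worst-case number of calls needed to find a $(1+\varepsilon)$-approximate solution of (1) is $\Theta(n\kappa)$, with $\kappa$ as in (2) and absolute implied constants. The upper bound is attained deterministically. The lower bound holds for randomized algorithms with success probability at least $1/3$, even if $F$ is known to be separable.* □

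For $\ell=\infty$ we have $\kappa=n$ if $\varepsilon\le1/n$, and $\kappa=\min\{n,\varepsilon^{-1}\log(2\varepsilon n)\}$ otherwise. This is the bound $\Theta(\frac n\varepsilon\log(1+\varepsilon n))$ of Table 1.

## 5 The Linear Cost Case

In this section we solve (1) exactly for $F_3$. We allow several lines for each element, as required in Section 3.3.

### 5.1 An Algorithm Based on Melding Lower Envelopes

**Lemma 12.** *For each $v\in V$, let $g_v$ be the minimum of a given nonempty list of affine functions, with $N$ functions in all. A path-partition minimizing $\sum_{(v,X)\in\mathcal P}g_v(D(v,X))$ can be found in $\mathrm O(N\log n)$ time, provided that these values $g_v(D(v,X))$ are nonnegative.*

**Proof.** From the leaves to the roots, compute
$$
y(X)=\min_{v\in X}\{g_v(D(v,X))-y(P(v,X)\setminus\{X\})\},\tag{13}
$$
and let $w(X)$ attain the minimum. By Lemma 3 with $\rho=1$, the path-partition $\mathcal P_w$ is optimal.

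Put $t_X=-\sum_{Z\in\mathcal F:\,Z\supsetneq X}\Delta d(Z)$. For $v\in\Delta Y$ and $X\supseteq Y$ we have $D(v,X)=t_X-t_Y+\Delta d(Y)$. Each given affine function is thus a line in a common variable $t$. To evaluate (13), meld the collections of lines of the children of $X$, insert the lines of $\Delta X$, and find a lowest line at $t_X$. Then subtract $y(X)$ from all lines of the collection.

We store each collection as a Li Chao tree. Fix a balanced binary search tree on the distinct values $t_X$. A collection places at most one line at each node, and its occupied nodes are closed under taking parents. Only occupied nodes are stored. The invariant is that a lowest line at $t_X$ lies on the search path to $t_X$, so a query takes $\mathrm O(\log n)$ time.

A new line is inserted at the root. A line inserted at an empty node stays there. At an occupied node, keep whichever of the two lines is lower at the value of that node. The other line can be strictly lower on at most one side of this value. Insert it into the child on that side, or discard it if there is no such side or child. This preserves the invariant.

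To meld two trees rooted at the same node, return one of them if the other is empty. Otherwise meld their left subtrees and their right subtrees recursively, keep one root line, and insert the other at that node. By induction, this also preserves the invariant.

Each insertion step at an occupied node moves a line down or discards it, and each meld of two nonempty trees performs such a step. No line ever moves up, so the total work is $\mathrm O(N\log n)$. Additive constants are recorded at the root and passed to the children whenever a node is visited, at constant cost per visit. □

For $F_3$ we take $g_v(t)=a_vt+b_v$, which equals $f_v(t)$ at every $t=D(v,X)>0$. If $F_3$ is given by an oracle, then $f_v(1)$ and $f_v(2)$ determine $a_v$ and $b_v$.

### 5.2 A Lower Bound for Algebraic Computation Trees

Ben-Or [2] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^k$ with $C$ connected components has depth $\Omega(\log C-k)$; see also [8].

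Let $n=2k$, and take a chain $X_1\subset\dots\subset X_k$ with $d(X_i)=i$. Put $y(X_i)=2k-2i+1$, so that $y(\mathcal F)=k^2$. Each $\Delta X_i$ contains an element with linear cost $y(X_i)t$. These elements satisfy $c(v,X)\ge y(P(v,X))$, with equality on paths with one set.

The set $X_1$ contains $k$ further elements. Each has a parameter $s_v\in[1,k]$ and the coefficients $a_v=2(k-s_v)$ and $b_v=s_v^2-1/16$. For these elements,
$$c(v,X_i)-y(P(v,X_i))=(i-s_v)^2-1/16.$$

If all these differences are nonnegative, then $\mathrm{OPT}=k^2$. If one is negative, its path can be completed by paths with one set, and $\mathrm{OPT}<k^2$. The parameter vectors with $\mathrm{OPT}=k^2$ therefore form a set with $(k-1)^k$ connected components. Together with Lemma 12, this proves the following.

**Theorem 13.** *For $F=F_3$, Problem (1) can be solved exactly in $\mathrm O(n\log n)$ time if the coefficients are given, and in $\mathrm O(n(q+\log n))$ time if $F$ is given by an oracle. An algebraic computation tree that computes the optimal value from the coefficients has depth $\Omega(n\log n)$ for some laminar family and demands.* □

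## 6 Concluding Remarks

We have determined the oracle complexity of (1) for laminar sums at every ratio between 1 and 2, both for unrestricted demands and for integer demands bounded by $2^\ell\ge n^3$. Randomization saves at most a constant factor throughout this range. We have also obtained an optimal exact algorithm for fixed-cost linear functions. All our algorithms return vectors $x_{\mathcal P}$, which are integral when the demands are.

Two questions remain. When $q=o(\log n)$, our running time can exceed the lower bound by a factor of up to $\mathrm O(\log n)$. We also have not determined the oracle complexity when the integer demands are bounded by a quantity smaller than $n^3$.
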